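# Subcubic mixing of Gibbsian polar slice sampling for isotropic log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbsian polar slice sampling is the implementable version of polar slice sampling. The available convergence rates for it require a rotationally invariant target. We prove that for every isotropic log-concave target on $\mathbb R^d$, without symmetry or smoothness, it reaches a fixed accuracy after $O(d^{5/2}\log d)$ iterations from any initial distribution whose density with respect to the target is at most $\exp(d^{5/2})$. For the uniform distribution on an isotropic convex body, the same bound holds uniformly over all nonzero interior starting points. Hit-and-run, in contrast, can require order $d^3$ iterations on an isotropic log-concave target from an initial density bounded by $e^d$. The exponent $5/2$ is optimal among centered log-concave targets whose covariance has polylogarithmic condition number. The proof applies the spectral gap estimate of Rudolf and Schär on each ray and combines it with an isoperimetric inequality for cones.

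**Keywords:** MCMC, slice sampling, mixing time, log-concave distribution

**MSC Classification:** 65C05, 60J22, 52A23

## 1 Introduction

Let $\nu$ be a distribution on $\mathbb R^d$, $d\ge2$, whose Lebesgue density $\varrho$ can be evaluated up to a constant factor. To sample from $\nu$ approximately, one runs a Markov chain with limit distribution $\nu$, usually from a state that is far from typical. The basic question is how long such a run has to be. None of the chains below depends on the constant factor, so we take $\varrho$ to be normalized.

Polar slice sampling (PSS), due to Roberts and Rosenthal (2002), is slice sampling based on the factorization $\varrho=p_0\,p_1$ with
$$p_0(x):=\|x\|^{1-d},\qquad p_1(x):=\|x\|^{d-1}\varrho(x).$$
Its transitions are rarely feasible to simulate. Schär, Habeck and Rudolf (2023) therefore proposed Gibbsian polar slice sampling (GPSS), which updates direction and radius separately.

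**Algorithm 1.1.** From $X_{n-1}=x=r\theta$, where $r>0$ and $\|\theta\|=1$, GPSS proceeds as follows.

1. Draw $T_n$ uniformly from $(0,p_1(x))$ and call the result $t$.
2. Draw $v$ uniformly from the unit vectors orthogonal to $\theta$ and put $\gamma(\omega):=\theta\cos\omega+v\sin\omega$. Draw $\varphi$ uniformly from $(0,2\pi)$ and form the bracket $J:=(-\varphi,2\pi-\varphi)$. Draw $\omega$ uniformly from $J$. If $p_1(r\gamma(\omega))>t$, put $\theta':=\gamma(\omega)$. Otherwise cut $J$ at $\omega$, keep the part containing $0$ and draw $\omega$ again.
3. Draw $r'$ uniformly from $\{r'>0: p_1(r'\theta')>t\}$ and put $X_n:=r'\theta'$.

For log-concave $\varrho$ the set in step 3 is an interval. The stepping-out and shrinkage procedures of Neal (2003) then sample from it exactly, whatever their initial width. Thus Algorithm 1.1 is the method as it is implemented. We denote its transition kernel by $P$.

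**Motivating illustration.** The following heuristic indicates what to expect. Let $\nu$ be the product of an exponential distribution in $x_1$ and the uniform distribution on a cube in the other coordinates, and start at $x_1=d$. The faces of the cube restrict a move in a random direction to about $1/d$ per coordinate, so $x_1$ drifts down by about $d^{-2}$ per iteration. Hit-and-run, which samples exactly from $\varrho$ on a uniformly random line through the current state, should therefore need $d^3$ iterations. The radius update of GPSS rescales the whole state, and it moves $x_1$ more the larger $x_1$ is. This mechanism takes over above the height $\sqrt d$, which leaves $\sqrt d\cdot d^2$ iterations. We will show that, up to logarithms, no isotropic log-concave target is worse.

Roberts and Rosenthal (2002) bounded the convergence time of PSS from suitable starting points in terms of an asymmetry parameter. For rotationally invariant, sufficiently smooth targets that are log-concave along rays, Rudolf and Schär (2024) proved that PSS has spectral gap at least $1/2$. They asked what can be said without rotational invariance, and what carries over to GPSS. Recently they obtained the gap $1/16$ for GPSS, again under rotational invariance (Rudolf and Schär 2026).

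More is known about other samplers. Lovász and Vempala (2006) proved that hit-and-run mixes rapidly from interior points of a convex body, with a bound that deteriorates near the boundary. The spectral gap estimate of Kook and Vempala (2026a) gives about $d^2\log M$ iterations on an isotropic body from an initial density bounded by $M$. This is cubic for $M=e^d$. Lee and Vempala (2018) showed that about $d^2D$ accepted steps of the ball walk suffice, and can be necessary, for isotropic targets of diameter $D$. This is also cubic in the worst case. Kook and Vempala (2026b) reach $d^{5/2}$ evaluations, up to logarithms, by annealing through a sequence of auxiliary distributions.

We show that GPSS attains the exponent $5/2$ on its own, with no annealing and no step size. If $\nu$ is log-concave and isotropic, that is, it has mean zero and identity covariance, then $\chi^2(\xi P^n)\le\varepsilon$ as soon as
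$$n\ \ge\ C\Big(d^{5/2}\log d+d^2\log d\,\log\frac1\varepsilon+\log\big(2+\chi^2(\xi)\big)\Big).\tag{1}$$
Here $\xi$ is the initial distribution, $\chi^2$ is the chi-squared divergence from $\nu$, and $C$ is an absolute constant. The initial distribution enters additively, with a coefficient that does not depend on $d$. For uniform distributions on convex bodies, and in total variation, it does not enter at all. Theorem 3.7 contains these statements, allows a general covariance and a displaced mean, and gives a better bound for smooth targets. Theorems 3.12 and 3.13 provide the lower bounds stated in the abstract.

Our argument builds on Rudolf and Schär (2024). Their gap $1/2$ holds on every single ray of an arbitrary log-concave target, and this reduces the problem to cones. Small cones have a much better isoperimetry than general small sets. We derive this by the Brunn–Minkowski argument of Bobkov (1999), using that a cone is unchanged by contraction towards the origin. We pass from isoperimetry to mixing by means of overlapping Gaussian proposals, as in Andrieu et al. (2024), and the spectral profile of Goel, Montenegro and Tetali (2006). Gaining room by a contraction with factor $1-1/d$ is also a familiar device, see for instance Kook and Vempala (2026a).

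Section 2 fixes notation and lists the results from convex geometry that we use. Section 3.1 develops a general mixing time estimate, Section 3.2 applies it, and Section 3.3 proves the lower bounds. Section 4 discusses limitations and open questions.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line, and $G$ is a standard Gaussian vector in $\mathbb R^d$. We write $\mathbb B_r$ for the open ball of radius $r$ around the origin, $A^s:=A+\mathbb B_s$, and $\sigma_{d-1}$ for the surface measure on $\mathbb S^{d-1}$. A *cone* is a Borel set that is invariant under multiplication by positive numbers. It need not be convex. An open convex set $K\ni0$ has the gauge $\|x\|_K:=\inf\{a>0:x\in aK\}$. We put
$$\chi^2(\xi):=\int\Big(\frac{d\xi}{d\nu}-1\Big)^2d\nu$$
and recall that $\|\xi-\nu\|_{\rm tv}\le\frac12\chi^2(\xi)^{1/2}$.

Throughout, $\varrho=e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex. After changing $\varrho$ on a null set, $\{V<\infty\}$ is open, and we assume that it contains the origin. Let $V_*:=\inf V$. Let $m$ be the mean of $\nu$, let $\Sigma$ be its covariance, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and put
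$$R^2:=\int\|x\|^2\,\nu(dx)\ \ge\ \max\{\lambda_{\max},\,d\lambda_{\min}\}.$$

We use four known facts about log-concave distributions.

**(F1)** If $A_0,A_1,B$ are Borel sets and $(1-\tau)A_0+\tau A_1\subset B$ with $\tau\in(0,1)$, then $\nu(B)\ge\nu(A_0)^{1-\tau}\nu(A_1)^\tau$ (Prékopa 1971).

**(F2)** $V(m)\le\int V\,d\nu\le V_*+d$, see Bobkov and Madiman (2011).

**(F3)** If $\nu(A)\le1/2$ and $0<s\le\sqrt{\lambda_{\max}}$, then $\nu(A^s\setminus A)\ge c\,s\,\nu(A)/\sqrt{\lambda_{\max}}$. This is the Kannan–Lovász–Simonovits (KLS) inequality (Bizeul, Klartag and Lehec 2026, Theorem 1.1) in its equivalent isoperimetric form (Milman 2009).

**(F4)** If $Y$ is isotropic and log-concave and $N:\mathbb R^d\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb E N(G)\le C\sqrt{\log d}\;\mathbb E N(Y)$. This is Theorem 1.5 of Bizeul and Klartag (2025) combined with the KLS inequality.

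If the KLS inequality is replaced by the earlier bound of Klartag (2023), our upper estimates lose only a factor $\log^2d$.

We work on $\Omega:=\{(x,t):x\ne0,\ 0<t<p_1(x)\}$ with the probability measure
$$\mu(dx\,dt):=p_0(x)\,dx\,dt=\sigma_{d-1}(d\theta)\,dr\,dt,$$
whose $x$-marginal is $\nu$. The norm of $L_2(\mu)$ is $\|\cdot\|_2$, and $\bar f:=\mathbb E_\mu[f\mid\theta]$. Steps 1 and 3 of Algorithm 1.1 are the orthogonal projections
$$U_Tf:=\mathbb E_\mu[f\mid\theta,r],\qquad U_Rf:=\mathbb E_\mu[f\mid\theta,t].$$
The Markov operator of step 2 is denoted by $U_D$.

## 3 Mixing Time Estimate

We first bound the mixing time in terms of a geometric step size. We then estimate this step size, and finally turn to lower bounds.

### 3.1 A General Estimate

We begin by describing the direction update. Let $(x,t)\sim\mu$, draw $v$ and $\varphi$ as in step 2, and put
$$e:=\gamma(-\varphi),\qquad e':=\gamma'(-\varphi),\qquad \zeta:=(r,t,e,e').$$
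Then $\theta=e\cos\varphi+e'\sin\varphi$. Rotating an orthonormal pair within its plane preserves the uniform measure on such pairs. Hence, given $\zeta$, the angle $\varphi$ is uniformly distributed on the open set
$$S_\zeta:=\{\varphi\in(0,2\pi):p_1(r(e\cos\varphi+e'\sin\varphi))>t\}.$$
Step 2 keeps $\zeta$ fixed and moves $\varphi$ by the shrinkage kernel $Q_\zeta$ of Lemma A.1.

Let $\Pi_\zeta$ be the kernel that redraws $\varphi$ uniformly from its connected component in $S_\zeta$. Regarding $g\in L_2(\mu)$ as a function of $(\zeta,\varphi)$, define
$$\mathcal E(g):=\mathbb E\,(g-\Pi_\zeta g)^2=\tfrac12\,\mathbb E\,(g(Z)-g(Z'))^2 .$$
Here $Z\sim\mu$ and $Z'$ are the states before and after an update by $\Pi_\zeta$. They form an exchangeable pair. Clearly $\mathcal E(g)\le\|g\|_2^2$ and $\mathcal E(g+g')\le2\mathcal E(g)+2\mathcal E(g')$.

**Lemma 3.1.** The operator $U_D$ is self-adjoint, and $\|U_Dg\|_2^2\le\|g\|_2^2-\mathcal E(g)$.

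*Proof.* We have $U_Dg=\mathbb E[Q_\zeta g\mid x,t]$. By Lemma A.1, $Q_\zeta$ is a self-adjoint contraction with $Q_\zeta=Q_\zeta\Pi_\zeta$. So $U_D$ is self-adjoint, and Jensen's inequality gives
$$\|U_Dg\|_2^2\le\mathbb E(Q_\zeta g)^2\le\mathbb E(\Pi_\zeta g)^2=\|g\|_2^2-\mathcal E(g).\qquad\square$$

The next lemma reduces the analysis to functions of the direction.

**Lemma 3.2.** If $f=U_Rf$, then
$$\|U_Tf\|_2^2-\tfrac12\mathcal E(U_Tf)\ \le\ \|f\|_2^2-\tfrac14\big(\|f-\bar f\|_2^2+\mathcal E(\bar f)\big).$$

*Proof.* For fixed $\theta$, the updates $U_T$ and $U_R$ form the uniform slice sampler for the univariate density $r\mapsto p_1(r\theta)$. This function is continuous and strictly log-concave on an open interval, and it tends to $0$ as $r\searrow0$. Hence the length $\ell(t)$ of its super level set is continuous, and strictly decreasing where it is positive. Moreover, $u\mapsto\ell(e^{-u})$ is concave where it is positive, since it is the width of a planar convex set at height $u$.

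Thus $\ell$ belongs to the class $\Lambda_1$ of Rudolf and Schär (2024), by their Proposition A.5. By their Theorem 3.9, the sampler on the ray has spectral gap at least $1/2$. Equivalently (see the proof of their Theorem 3.2), $U_T$ has squared norm at most $1/2$ on centered functions of $t$. Integration over $\theta$ yields
$$\alpha':=\|U_Tf-\bar f\|_2^2\le\alpha/2,\qquad\text{where }\alpha:=\|f-\bar f\|_2^2 .$$
Now $\|U_Tf\|_2^2=\|f\|_2^2-\alpha+\alpha'$ and $\mathcal E(\bar f)\le2\mathcal E(U_Tf)+2\alpha'$. The left-hand side of the claim is therefore at most $\|f\|_2^2-\alpha+\frac32\alpha'-\frac14\mathcal E(\bar f)$. $\square$

If the segment $[x,y]$ avoids the origin, let
$$\operatorname{arc}(x,y):=\big\{\|x\|\,z/\|z\|:z\in[x,y]\big\}$$
be its projection onto the sphere through $x$. The following quantity appears only in the analysis.

**Definition 3.3.** A number $s\in(0,\sqrt{\lambda_{\min}}\,]$ is an *admissible step size* if there are $a_1,a_2,a_3>0$ such that, for every $x\ne0$,
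$$\mathbb P\Big(\max_{i}\ \min_{z\in\operatorname{arc}(x,x+sG)}a_i^d\,\varrho(a_iz)\ \ge\ e^{-5}\varrho(x)\Big)\ge\frac9{10}.$$

In words, there need not be room for a move at $x$ itself. It suffices that there is room at a multiple of $x$.

**Lemma 3.4.** Let $s$ be admissible and let $B$ be a cone. There are Borel sets $B_1\subset B\subset B_2$ such that $\mathcal E(\mathbb 1_B)\ge c\,\nu(B_2\setminus B_1)$ and
$$(1-\tau)B_1+y\subset B_2\quad\text{whenever }\tau\ge0\text{ and }\tau\sqrt d+\frac{\|y\|}{2s}\le\frac12 .\tag{2}$$

*Proof.* Write $F:=\mathbb 1_B$. For $x=r\theta$, the direction of $x+sG$ has the distribution of $\gamma(\omega)$, where $\omega\in(-\pi,\pi)$ is symmetric, independent of $v$, and has a law that depends only on $s/r$.

Given $\zeta$, consider the move from $\varphi$ to $\varphi+\omega$, performed only if the interval between them lies in $S_\zeta$. It preserves the uniform distribution on each component of $S_\zeta$. So the mean squared change of $F$ under this move is at most $4\mathbb E(F-\Pi_\zeta F)^2=4\mathcal E(F)$. The move is performed if $p_1>t$ on the corresponding arc and the arc misses the endpoint of the bracket. The latter has probability at least $1/2$. Integrating over $t$, we obtain
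$$8\,\mathcal E(F)\ge\int\mathbb E\Big[(F(x)-F(x+sG))^2\min_{z\in\operatorname{arc}(x,x+sG)}\varrho(z)\Big]dx .$$
This holds for every step size. Apply it with $a_is$ and substitute $a_ix$ for $x$. Since $B$ is a cone, the result is
$$8\,\mathcal E(F)\ge\int\mathbb E\Big[(F(x)-F(x+sG))^2\min_{z\in\operatorname{arc}(x,x+sG)}a_i^d\varrho(a_iz)\Big]dx .\tag{3}$$

Put $u(x):=\mathbb P(x+sG\in B)$ and
$$B_1:=B\cap\{u>4/5\},\qquad B_2:=B\cup\{u\ge1/5\}.$$
For $x\in B_2\setminus B_1$, the event $F(x)\ne F(x+sG)$ has probability at least $1/5$. Its intersection with the event of Definition 3.3 thus has probability at least $1/10$. Summing (3) over $i$ proves the first claim.

For (2) we use the cone property again, in the form $u((1-\tau)x)=\mathbb P(x+sG/(1-\tau)\in B)$. For $\tau\le1/2$, the relative entropy of $G$ with respect to $G/(1-\tau)$ is
$$\tfrac d2\big((1-\tau)^2-1-2\log(1-\tau)\big)\le\tfrac32d\tau^2 .$$
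That of $sG+y$ with respect to $sG$ is $\|y\|^2/(2s^2)$. By Pinsker's inequality,
$$|u((1-\tau)x+y)-u(x)|\le\tau\sqrt d+\frac{\|y\|}{2s},$$
which implies (2). $\square$

Note that (2) holds however far $B_1$ extends from the origin. This is why the next inequality involves $R$ rather than the diameter of the support. Define
$$\psi(y):=\min\Big\{1,\ s^2\max\Big\{\frac1{\lambda_{\max}},\frac{(\log_+y)^2}{R^2}\Big\}\Big\}.$$
This function is non-decreasing, and $\psi(2y)\le4\psi(y)$ because $R^2\ge\lambda_{\max}$.

**Lemma 3.5.** Let $s$ be admissible. Every cone $B$ with $p:=\nu(B)\in(0,1/2]$ satisfies
$$\mathcal E(\mathbb 1_B)\ge c\,p\sqrt{\psi(1/p)}.$$

*Proof.* Take $B_1,B_2$ from Lemma 3.4. If $\nu(B_1)<p/2$, then $\nu(B_2\setminus B_1)\ge p/2$ and we are done. So let $p/2\le\nu(B_1)\le p$.

By (2) with $\tau=0$ we have $B_1^s\subset B_2$. Hence (F3) gives $\nu(B_2\setminus B_1)\ge cps/\sqrt{\lambda_{\max}}$.

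Next let $\tau:=s/(4R)$, so that $\tau\sqrt d\le1/4$. By (2), $(1-\tau)B_1+\tau\mathbb B_{2R}\subset B_2$. Since $\nu(\mathbb B_{2R})\ge3/4$, (F1) yields
$$\nu(B_2)\ge\nu(B_1)\Big(\frac3{4p}\Big)^\tau\ge\nu(B_1)\Big(1+\frac\tau2\log\frac1p\Big).$$
Thus also $\nu(B_2\setminus B_1)\ge cps\log(1/p)/R$. $\square$

**Theorem 3.6.** Let $s$ be admissible and $\varepsilon\in(0,1/2)$. Then $\chi^2(\xi P^n)\le\varepsilon$ for all
$$n\ge C\Big(\frac{R\sqrt{\lambda_{\max}}+\lambda_{\max}\log(1/\varepsilon)}{s^2}+\log\big(2+\chi^2(\xi)\big)\Big).$$

*Proof.* Let $f_0:=d\xi/d\nu$. All three updates are self-adjoint, so the $\mu$-density of $(X_n,T_n)$ is $f_n=U_RU_DU_Tf_{n-1}$. The sequence $y_n:=\|f_n-1\|_2^2$ is non-increasing, $y_0=\chi^2(\xi)$, and $\chi^2(\xi P^n)\le y_n$. For $n\ge1$ we have $f_n=U_Rf_n$. With $F:=\bar f_n$, Lemmas 3.1 and 3.2 give
$$y_n-y_{n+1}\ge\tfrac14\big(\|f_n-F\|_2^2+\mathcal E(F)\big).\tag{4}$$

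Let $y:=\|F-1\|_2^2$. We claim that $\mathcal E(F)\ge cy\psi(y)$. Apply Lemmas 3.5 and A.2 to the positive and negative parts of $F$ minus its median. This gives $\mathcal E(F)\ge cy\psi(2)$, which proves the claim for $y\le8$. For $y>8$, apply the same lemmas to $F_1:=(F-y/4)_+$. This function satisfies
$$\nu(F_1>0)\le4/y,\qquad\|F_1\|_2^2\ge\|F\|_2^2-y/2\ge y/2,\qquad\mathcal E(F_1)\le\mathcal E(F).$$
Hence $\mathcal E(F)\ge cy\psi(y/4)$, and the claim follows.

Since $y_n=\|f_n-F\|_2^2+y$, one of these two terms is at least $y_n/2$. In either case (4) implies
$$\log y_{n+1}\le\log y_n-c\,\psi(y_n),\qquad n\ge1 .$$
Put $u_n:=\log y_n$. There are three phases.

- While $u_n\ge R/s$, it decreases by at least $c$ per step. This lasts at most $C\log(2+y_0)$ steps.
- While $R/\sqrt{\lambda_{\max}}\le u_n<R/s$, the reciprocal $1/u_n$ increases by at least $cs^2/R^2$ per step. This lasts at most $CR\sqrt{\lambda_{\max}}/s^2$ steps.
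- Afterwards $u_n<R/\sqrt{\lambda_{\max}}$, and it decreases by at least $cs^2/\lambda_{\max}$ per step.

Adding the three durations needed to reach $u_n\le\log\varepsilon$ proves the theorem. $\square$

### 3.2 Log-Concave Targets

Define the open, bounded, convex set
$$K:=\{x:V(x)<V_*+2d\}.$$
We call $\nu$ *roughly centered* if $-m\in K$. By (F2) we always have $m\in K$. So every centered target is roughly centered, and $0\in K$ for every roughly centered target.

**Theorem 3.7.** Let $\nu$ be log-concave and roughly centered, and put $\Gamma:=d^2\log d/\lambda_{\min}$. If $V$ has an $L$-Lipschitz gradient on $\mathbb R^d$, one may take $\Gamma:=Ld$ instead. For $\varepsilon\in(0,1/2)$ let
$$n_\varepsilon:=\Gamma\Big(R\sqrt{\lambda_{\max}}+\lambda_{\max}\log\frac1\varepsilon\Big).$$

(i) For every initial distribution $\xi$, we have $\chi^2(\xi P^n)\le\varepsilon$ if $n\ge C\big(n_\varepsilon+\log(2+\chi^2(\xi))\big)$.

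(ii) Let $x\ne0$ and $\varrho(x)>0$. Choose $\delta\in(0,\|x\|]$ such that $V\le V(x)+1$ on $x+\mathbb B_\delta$, and put
$$b(x):=\log_+\frac1{\varrho(x)\operatorname{vol}(\mathbb B_\delta)}.$$
Then $\|P^n(x,\cdot)-\nu\|_{\rm tv}\le\varepsilon$ if $n\ge C(n_\varepsilon+b(x))$.

(iii) If $\nu$ is the uniform distribution on an open convex set, which then equals $K$, we have
$$\sup_{x\in K\setminus\{0\}}\|P^n(x,\cdot)-\nu\|_{\rm tv}\le\varepsilon\quad\text{if }n\ge Cn_\varepsilon .$$

**Remark 3.8.** Some comments on the statement are in order.

- For isotropic $\nu$ we have $R=\sqrt d$, and (i) becomes (1). If moreover $\nabla V$ is $L$-Lipschitz, the leading term can be replaced by $Ld^{3/2}$.
- The origin need not be close to the mean. The Gaussian $\mathcal N(m,I)$ is roughly centered whenever $\|m\|<\sqrt d$.
- For isotropic $\nu$ we have $\sup\varrho\ge c^d$. Hence $b(x)\le V(x)-V_*+Cd\log(d/\delta)$ for $\delta\le1$. So $b(x)$ does not affect the order $d^{5/2}\log d$ if $V(x)-V_*\le d^{5/2}$ and $\delta\ge\exp(-d^{3/2})$.

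The proof requires two lemmas.

**Lemma 3.9.** In the setting of Theorem 3.7, $s:=c_1/\sqrt\Gamma$ is admissible for a sufficiently small absolute constant $c_1$. Moreover, $K\supset\mathbb B_{r_0}$ with $r_0=c\sqrt{\lambda_{\min}/\log d}$.

*Proof.* We first bound $\mathbb E\|G\|_K$. Suppose that $k:=\|y\|_{K-m}\ge1$. Then $m+y/k\notin K$, so $V(m+y/k)\ge V(m)+d$ by (F2). Convexity gives $V(m+y)\ge V_*+kd$. Hence
$$\|x-m\|_{K-m}\le1+(V(x)-V_*)/d,$$
and the right-hand side has $\nu$-mean at most $2$. By (F4), $\mathbb E\|\Sigma^{1/2}G\|_{K-m}\le C\sqrt{\log d}$.

In distribution, $\Sigma^{1/2}G$ is the sum of $\sqrt{\lambda_{\min}}\,G$ and an independent centered vector. Also $\frac12(K-m)\subset K$, because $-m\in K$. Jensen's inequality therefore gives
$$\mathbb E\|G\|_K\le M:=C\sqrt{\log d/\lambda_{\min}} .$$
Conditioning on $\langle G,\theta\rangle$ shows that $M\ge\|\theta\|_K/\sqrt{2\pi}$ for every unit vector $\theta$. So $K\supset\mathbb B_{r_0}$ with $r_0:=1/(3M)$.

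Next we describe the arcs. Let $x=r\theta$ with $r\ge100sd$. With probability at least $14/15$ we have $|\langle G,\theta\rangle|\le6$ and $\|G\|^2\le30d$. On this event, expanding $\|x+\tau sG\|^2$ shows that each $z\in\operatorname{arc}(x,x+sG)$ has the form
$$z=\beta(x+\tau sG),\qquad\tau\in[0,1],\qquad|\beta-1|\le\frac{13s}r\le\frac1{2d}.\tag{5}$$

*The case $\Gamma=d^2\log d/\lambda_{\min}$.* Here $sdM\le Cc_1$, and we use the factors $e^2$ and $1-1/d$.

If $r<e^{-2}r_0$, then $e^2z\in K$ for all $z$ on the arc. Hence $e^{2d}\varrho(e^2z)\ge e^{-V_*}\ge\varrho(x)$.

Otherwise $r\ge100sd$ for small $c_1$. With probability at least $9/10$, both (5) and $\|G\|_K\le30M$ hold. Let $a:=1-1/d$ and $\kappa:=1-a\beta\in[\frac1{2d},\frac3{2d}]$. Then
$$az=(1-\kappa)x+\kappa w,\qquad w:=\frac{1-\kappa}\kappa\,\tau sG,\qquad\|w\|_K\le60sdM<1 .$$
Thus $w\in K$ and $V(az)\le V(x)+2d\kappa\le V(x)+3$. As $a^d\ge1/4$, we obtain $a^d\varrho(az)\ge e^{-5}\varrho(x)$.

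*The case $\Gamma=Ld$.* The Cramér–Rao inequality gives $\lambda_{\min}\ge1/L$, so $s\le\sqrt{\lambda_{\min}}$. We use the factors $e^5$, $1$ and $1/2$, and the standard inequality $\|\nabla V\|^2\le2L(V-V_*)$.

Since $0\in K$, Taylor's formula gives $V\le V_*+5d$ on the ball of radius $\sqrt{d/L}$. So the factor $e^5$ works if $r<e^{-5}\sqrt{d/L}$.

Otherwise $r\ge100sd$ for small $c_1$. With probability at least $9/10$, both (5) and $|\langle G,\nabla V(x)\rangle|\le6\|\nabla V(x)\|$ hold. Put $\Delta:=V(x)-V_*$. Since $z-x=(\beta-1)x+\beta\tau sG$, we get
$$V(z)-V(x)\le Cs\|\nabla V(x)\|+CLs^2d\le1+\frac\Delta{8d}$$
for small $c_1$. If $\Delta\le8d$, the factor $1$ works. If $\Delta>8d$, then
$$V(z/2)\le\tfrac12\big(V(z)+V(0)\big)\le V(x)+\tfrac12+\tfrac\Delta{16d}+d-\tfrac\Delta2\le V(x)-d,$$
and the factor $1/2$ works. $\square$

**Lemma 3.10.** In the setting of Theorem 3.7 (ii), $P(x,\cdot)$ dominates a measure of mass at least $1-11\varepsilon$ whose $\nu$-density is at most $3\pi\varepsilon^{-2d}e^{b(x)}$.

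*Proof.* Let $r:=\|x\|$ and $\alpha:=\varepsilon\delta/r\le\varepsilon$. By convexity, $V(r\gamma(\omega))\le V(x)+\varepsilon$ for $|\omega|<\alpha$. We discard four events.

First discard the event $t\ge e^{-\varepsilon}p_1(x)$ and the event that the initial bracket does not contain $(-\alpha,\alpha)$. Their total probability is at most $\varepsilon+\varepsilon/\pi$. On the remainder, the current angle lies in a component of length at least $2\alpha$. By Lemma A.1, the accepted angle then has density at most $1/(2\alpha)$. So the remaining law of $(t,v,\omega)$, with $\omega$ taken modulo $2\pi$, is dominated by
$$\frac{\mathbb 1\{0<t<p_1(x)\}}{2\alpha\,p_1(x)}\;dt\,dv\,d\omega,\tag{6}$$
where $dv$ is the uniform distribution.

Let $y:=r\gamma(\omega)$. By (6), the event $|\sin\omega|<\varepsilon\alpha$ has probability at most $\pi\varepsilon$. The values $t<p_1(x)$ with $(1-\varepsilon\alpha)p_1(y)\le t<p_1(y)$ form a set of length at most $2\varepsilon\alpha p_1(x)$, so they have probability at most $2\pi\varepsilon$. Discard these two events as well. In total we have lost at most $11\varepsilon$.

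The surface measure is $\sigma_{d-2}(\mathbb S^{d-2})\sin^{d-2}\omega\,d\omega\,dv$ for $\omega\in(0,\pi)$, and $\pi\sigma_{d-2}(\mathbb S^{d-2})\ge d\operatorname{vol}(\mathbb B_1)$. Hence the remaining law of $(t,\theta')$ has density at most
$$\frac{\pi(\varepsilon\alpha)^{2-d}}{\alpha\,p_1(x)\,d\operatorname{vol}(\mathbb B_1)}$$
with respect to $dt\,\sigma_{d-1}(d\theta')$. Since $0\in K$, for $a\in(0,1)$ we have
$$p_1(ay)\ge a^{d-1}e^{-2d(1-a)}p_1(y)\ge\big(1-3d(1-a)\big)p_1(y).$$
So the interval in step 3 has length at least $\varepsilon\alpha r/(3d)$. Altogether, the remaining law of $(X_1,T_1)$ has $\mu$-density at most
$$\frac{3\pi(\varepsilon\alpha r)^{-d}}{\varrho(x)\operatorname{vol}(\mathbb B_1)}=\frac{3\pi\varepsilon^{-2d}}{\varrho(x)\operatorname{vol}(\mathbb B_\delta)}.\qquad\square$$

*Proof of Theorem 3.7.* **To (i):** Combine Theorem 3.6 and Lemma 3.9.

**To (ii):** Apply Lemma 3.10 with $\varepsilon/22$. It shows that $P(x,\cdot)$ is within total variation distance $\varepsilon/2$ of a distribution $\xi$ with
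$$\log(2+\chi^2(\xi))\le C\big(d\log(1/\varepsilon)+b(x)\big).$$
Since $d\le\Gamma\lambda_{\max}$, the claim follows from (i) with accuracy $\varepsilon^2$.

**To (iii):** Let $U:=T_1/p_1(x)$, which is uniform on $(0,1)$, and let $y\in K$ be the state after the first direction update. The radius update draws $\|X_1\|_K$ uniformly from $(U^{1/(d-1)}\|y\|_K,1)$. This interval has length at least $(1-U)/d$. Hence, for every starting point,
$$\mathbb P\big(\varepsilon^2/d\le\|X_1\|_K\le1-\varepsilon^2/d\big)\ge1-3\varepsilon.\tag{7}$$
On this event, (ii) applies at $X_1$ with $\delta=\varepsilon^2r_0/d$. Since $\operatorname{vol}(K)\le\frac43\operatorname{vol}(\mathbb B_{2R})$, we have
$$b(X_1)\le1+d\log\frac{2Rd}{\varepsilon^2r_0}\le Cn_\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. $\square$

For convex bodies we can also count evaluations.

**Corollary 3.11.** Let $\nu$ be uniform on an isotropic open convex set $K$, and use the stepping-out width $d$. From every $x\in K\setminus\{0\}$, GPSS reaches total variation distance $0.01$ within $Cd^{5/2}\log d$ iterations. Apart from the first direction update, these take at most $Cd^{5/2}\log^2d$ membership tests in expectation.

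*Proof.* The first claim is Theorem 3.7 (iii). By Kannan, Lovász and Simonovits (1995), $\mathbb B_1\subset K\subset\mathbb B_{d+1}$. So stepping-out takes at most $C$ tests and returns a bracket of length at most $Cd$. The radial slice has length at least $(1-U)/d$, with $U$ as above.

In every iteration after the first, (7) shows that with probability at least $1-3\varepsilon$ all angles $|\omega|<\varepsilon^2/(d(d+1))$ lie in the slice. This holds for every $\varepsilon$. By Lemma A.1, both shrinkage procedures therefore take at most $C\log d$ tests in expectation. $\square$

### 3.3 Lower Bounds

Write $x=(x_1,x')$. For $\ell\ge1$, let $\nu_\ell$ have density proportional to $e^{-x_1/\ell}$ on $(-\ell,\infty)\times(-\sqrt3,\sqrt3)^{d-1}$. It is centered and log-concave, with covariance $\operatorname{diag}(\ell^2,1,\dots,1)$. We put $y:=x_1/\ell$, which has density $e^{-y-1}$ on $(-1,\infty)$. Slow descent along a long tail also underlies the ball walk example of Lee and Vempala (2018).

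**Theorem 3.12.** Let $d$ be sufficiently large, $\ell=(\log d)^9$ and $\nu=\nu_\ell$. There is an initial distribution $\xi$ with $d\xi/d\nu\le e^{\sqrt d}$ such that
$$\|\xi P^n-\nu\|_{\rm tv}\ge\tfrac12\qquad\text{for all }n\le d^{5/2}.$$

*Proof.* We use exponentially weighted $L_2$ estimates in the manner of Davies (1987). Put
$$N:=\frac{\|x'\|}{\sqrt{d-1}},\qquad H:=\frac yN,\qquad h:=\frac{\sqrt d}\ell,\qquad A:=\{h/4<H<2h\}.$$
The function $H$ depends only on the direction, so $A$ is a cone. We show that the chain stays in $A$.

On $A$ consider the measures $\tilde\nu:=e^y\nu$ and $\hat\nu:=e^H\nu$. Up to the factor $e^{-1}$, the first is the product of Lebesgue measure in $y$ and the uniform distribution in $x'$. On its support, $0<y<4h$ and $|H-y|\le2h|N^2-1|$. Hoeffding's inequality therefore gives $\int_Ae^{2|H-y|}d\tilde\nu\le Ch$. By Cauchy–Schwarz, for $B\subset A$,
$$\hat\nu(B)^2\le Ch\,\tilde\nu(B),\qquad\tilde\nu(B)^2\le Ch\,\hat\nu(B),\qquad\hat\nu(A)\le Ch.\tag{8}$$

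Let $\xi$ be $\nu$ conditioned on $\{h<H<h+1\}$. This event has probability at least $ce^{-h}$, because $|N-1|\le C/\sqrt d$ with probability at least $1/2$. So $f_0:=d\xi/d\nu$ satisfies
$$f_0\le Ce^h,\qquad\|f_0e^{-\beta H}\|_2^2\le Ce^{(1-2\beta)h}\quad\text{for }\beta\in[0,1].\tag{9}$$

**Step 1: Typical direction updates are short.** Let $k:=\log^2d$. Call $(x,v)$ *regular* if $N\ge1/2$, $|v_1|\le k/\sqrt d$, and for each of the four choices of two signs there is an $i\ge2$ with
$$\pm x_i>\sqrt3\,(1-k/d),\qquad\pm\|x\|v_i>4 .$$

Fix $x_1$, let $x'$ be uniform on the cube, and obtain $v$ by normalizing $G^\perp:=G-\langle G,\theta\rangle\theta$. Outside an event of probability $Ce^{-ck}$, the following hold:

- $N\ge1/2$ and $\sqrt d/2\le\|G^\perp\|\le2\sqrt d$;
- $|G_1|\le k/4$ and $|\langle G,\theta\rangle|\le k/4$;
- for each choice of signs, some $i\ge2$ has $\pm x_i>\sqrt3(1-k/d)$ and $\pm G_i>26$.

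For the last item, note that the coordinates succeed independently, each with probability $ck/d$. These conditions give $\|x\|\ge\sqrt d/3$ and $|\langle G,\theta\rangle\theta_i|\le1$ for $i\ge2$, so they imply regularity. By the Cauchy–Schwarz argument for (8),
$$\int_A\mathbb P\big((x,v)\text{ is not regular}\big)\,\hat\nu(dx)\le Che^{-ck}.\tag{10}$$

Now let $x\in A$ be in the support, let $(x,v)$ be regular, and suppose that $\|x\|\gamma(\omega)$ is in the support as well. Choose $i$ according to the signs of $\cos\omega$ and $\sin\omega$. Then
$$\sqrt3>\sqrt3(1-k/d)|\cos\omega|+4|\sin\omega|\ge\sqrt3(1-k/d)+2|\sin\omega|,$$
so $|\sin\omega|\le k/d$. We have $x_1\ge\sqrt d/8$ and $\|x\|\le5\sqrt d$. Angles near $\pi$ would thus make the first coordinate smaller than $-\ell$. Hence $|\omega|\le2k/d$ modulo $2\pi$, and $\theta_1$ changes by at most $Ck^2d^{-3/2}$.

Since $H=\ell^{-1}\sqrt{d-1}\;\theta_1/\sqrt{1-\theta_1^2}$ and $\theta_1$ is bounded away from $1$ on $A$, the oscillation of $H$ over $S_\zeta$ is at most
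$$\eta:=\frac{Ck^2}{\ell d}=\frac C{d\log^5d}.$$

**Step 2: A weighted estimate.** Kill the chain at the first direction update in which $S_\zeta$ contains a direction outside $A$ or $H$ oscillates by more than $\eta$ over $S_\zeta$. Let $f_n$ be the $\mu$-density of the surviving chain. For $\beta\in[0,1]$ put $g_n:=f_ne^{-\beta H}$.

Multiplication by $e^{-\beta H}$ commutes with $U_T$ and $U_R$, and killing depends only on $\zeta$. Apply Lemma A.3 for each surviving $\zeta$. For the other $\zeta$ its left-hand side is replaced by zero, so the inequality persists. Jensen's inequality and then Lemma 3.2 give
$$\begin{aligned}\|g_{n+1}\|_2^2&\le(1+19\eta^2)\|U_Tg_n\|_2^2-\tfrac12\mathcal E(U_Tg_n)\\&\le(1+19\eta^2)\|g_n\|_2^2-\tfrac14\big(\|g_n-\bar g_n\|_2^2+\mathcal E(\bar g_n)\big).\end{aligned}\tag{11}$$

**Step 3: For $\beta=1/2$ the norm grows only polynomially.** By Lemma 3.9, $s=c_1/(d\sqrt{\log d})$ is admissible. We claim that
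$$\mathcal E(\mathbb 1_B)\ge cs\,\nu(B)\quad\text{for all cones }B\subset A\text{ with }\hat\nu(B)\le d^{-5}.\tag{12}$$
By Lemma 3.4 it suffices to show that $\nu(B_1^s\setminus B_1)\ge cs\,\nu(B_1)$ for $B_1\subset B$. By (8), $\tilde\nu(B_1)\le d^{-2}$. So the set $Y$ of values $y$ at which the section of $B_1$ fills more than half of the cube has length at most $6d^{-2}$.

If at least half of the mass of $B_1$ has $y\notin Y$, apply (F3) for the cube to those sections. Otherwise consider $B_1\cap\{y\in Y\}$. A fibre of this set over a fixed $x'$, with infimum $y_0$, has mass at most $6d^{-2}e^{-y_0-1}$. The corresponding fibre of $B_1^s$ contains $(y_0,y_0+s/\ell)$, which has at least four times that mass for large $d$. Thus $\nu(B_1^s)\ge2\nu(B_1)$, and (12) is proved.

Let $\beta=1/2$ and $F:=\bar g_n$, so that $\int Fe^{H/2}d\nu\le1$. Write $F=F_1+F_2$ with $F_2:=\min\{F,d^5e^{H/2}\}$. Then $\|F_2\|_2^2\le d^5$ and $\hat\nu(F_1>0)\le d^{-5}$. By (12) and Lemma A.2,
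$$cs^2\|F_1\|_2^2\le\mathcal E(F_1)\le2\mathcal E(F)+2d^5 .$$
Hence the last bracket in (11) is at least $cs^2\|g_n\|_2^2-Cd^5$. Since $\eta=o(s)$, we obtain $\|g_{n+1}\|_2^2\le\|g_n\|_2^2+Cd^5$. With (9), this gives
$$\|f_ne^{-H/2}\|_2^2\le Cd^8\qquad\text{for }n\le d^{5/2}.\tag{13}$$

**Step 4: Killing is unlikely.** Let $n\le d^{5/2}$, so that $n\eta^2=o(h)$. By Step 1, a surviving chain can be killed in iteration $n+1$ only in three cases. We bound the squared probability of each by Cauchy–Schwarz.

- The pair $(X_n,v)$ is not regular. By (10) and (13), the bound is $Cd^8he^{-ck}$.
- $H(X_n)\le h/4+1$. By (9) and (11) with $\beta=1$, the bound is $\|f_ne^{-H}\|_2^2\,e^{h/2+2}\le e^{-h/2+o(h)}$.
- $H(X_n)\ge2h-1$. By (9) and (11) with $\beta=0$, the bound is $\|f_n\|_2^2\,e^{1-2h}\hat\nu(A)\le e^{-h+o(h)}$.

All three bounds decay faster than any power of $d$. So the chain stays in $A$ for $d^{5/2}$ iterations with probability $1-o(1)$. On the other hand, $\nu(A)\le Che^{-h/4}=o(1)$. $\square$

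Together with Theorem 3.7, this determines the worst-case exponent for centered targets with polylogarithmic condition number. The next result includes the isotropic case $\ell=1$.

**Theorem 3.13.** Let $d$ be sufficiently large, $\ell\ge1$ and $\nu=\nu_\ell$. Let $\xi$ be $\nu$ conditioned on $\{y>d-1\}$, so that $d\xi/d\nu\le e^d$. Then the hit-and-run kernel satisfies
$$\|\xi P_{\rm HR}^n-\nu\|_{\rm tv}\ge\tfrac12\qquad\text{for all }n\le cd^3 .$$

*Proof.* At first ignore the boundary $y=-1$. A step then moves $x$ to $x+\tau G$, where $G=(G_1,G')$. The variable $\tau$ ranges over the interval on which $x'+\tau G'$ is in the cube, and has density proportional to $e^{-Z\tau}$ with $Z:=G_1/\ell$. Let $D$ be the length of this interval and $\tau_0$ its midpoint.

The successive pairs $(x',G')$ form a Markov chain. We compare it with the reference chain in which $\tau$ is uniform. That chain is stationary hit-and-run on the cube. Under it, the right endpoint of the interval exceeds $u$ with probability
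$$\Big(\mathbb E\big(1-u|G_1|/\sqrt{12}\big)_+\Big)^{d-1}\le(1+cu)^{1-d}.$$
Hence $\mathbb ED^4\le Cd^{-4}$ for the reference chain.

Put $z:=|Z|D/2$. Averaged over the sign of $Z$, the true density of $\tau$ relative to the uniform one is $z\cosh(Z(\tau-\tau_0))/\sinh z$. The relative entropy of the uniform law with respect to it is
$$\log\frac{\sinh z}z-\int_0^1\log\cosh(zu)\,du\le\frac{z^4}{60},$$
because $\log(\sinh z/z)\le z^2/6$ and $\log\cosh u\ge u^2/2-u^4/12$. By convexity and the chain rule, the relative entropy between the two path laws over $n\le d^3$ steps is at most $Cn/d^4=o(1)$. By Pinsker's and Markov's inequalities, the true chain therefore satisfies
$$\sum_{j\le n}D_j^2\le Cn/d^2,\qquad\max_{j\le n}D_j\le1,\qquad\max_{j\le n}|Z_j|\le\log d$$
with probability at least $0.9$.

The increment of $y$ is $Z\tau$. Condition on the past and on $G'$. Then $\mathbb EZ=0$ and $|\mathbb E[\tau-\tau_0\mid Z]|\le|Z|D^2$. So the absolute value of the mean of the increment and its second moment are both at most $D^2$.

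Stop the process before $\sum_jD_j^2$ exceeds $Cn/d^2$, and apply Doob's inequality to its martingale part. With probability at least $0.8$, the three bounds above hold and $y$ stays within $Cn/d^2+C\sqrt n/d$ of its initial value. For $n\le cd^3$, all chords then lie in $\{y>d/2\}$, so ignoring the boundary had no effect. Since $\nu(y>d/2)=o(1)$, the claim follows. $\square$

## 4 Concluding Remarks

Without rotational invariance GPSS is not dimension-independent, but an advantage of the polar factorization remains. The spectral gap $1/2$ persists on every ray, so only cones can form bottlenecks, and small cones are easy to leave. For isotropic log-concave targets and initial densities bounded by $e^d$, this makes the worst-case number of iterations of GPSS smaller than that of hit-and-run by a factor of order at least $\sqrt d/\log d$.

The results have some limitations. The lower bound for GPSS uses a target with polylogarithmic condition number. We have not proved it under exact isotropy, and we do not know whether the logarithm in (1) is needed. We count density evaluations only for convex bodies. There the exponent equals that of the annealing method of Kook and Vempala (2026b), and the gain is that a single time-homogeneous chain attains it from any nonzero interior point.

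Two questions seem natural. The first is whether similar bounds hold for asymmetric heavy-tailed targets, where (F1) fails. The second concerns parallel affine transformation tuning (Schär, Habeck and Rudolf 2024), which learns an approximately isotropic position during the run. Theorem 3.7 describes the chain once such a position has been found, and it would be valuable to include the cost of finding it.

## Appendix A Auxiliary Results

Let $S\subset(0,2\pi)$ be open and nonempty. Let $Q$ be the kernel on $S$ of the shrinkage procedure with initial bracket $(0,2\pi)$ and acceptance set $S$. Let $\Pi$ be the orthogonal projection in $L_2(S)$ that averages over each component. Reversibility and positivity of shrinkage are known, see Neal (2003) and Hasenpflug, Telezhnikov and Rudolf (2025). We prove the version that we need.

**Lemma A.1.** The kernel $Q$ has a symmetric density $q$, and $0\le Q\le I$ and $Q=\Pi Q=Q\Pi$. If $\varphi$ lies in a component of length $l$, then $q(\varphi,\cdot)\le1/l$, and the expected number of draws from $\varphi$ is at most $C(1+\log(2\pi/l))$. By scaling, the analogous statements hold for any initial bracket.

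*Proof.* Realize the procedure with independent uniform points $W_1,W_2,\dots$ in $(0,2\pi)$, skipping those outside the current bracket. The points $W_i\notin S$ with $i\le j$ divide $(0,2\pi)$ into cells. Starting points in the same cell have had the same brackets and the same decisions up to time $j$. Call a cell active if their procedure has not yet stopped. Then
$$q(\varphi,\varphi')=\frac1{2\pi}\sum_{j\ge0}\mathbb E\sum_{J\text{ active at time }j}\mathbb 1_J(\varphi)\mathbb 1_J(\varphi'),\qquad\varphi,\varphi'\in S.$$
This kernel is symmetric and positive semi-definite. It is constant in each variable on every component, since no component is ever divided. Together with $\int q(\varphi,\varphi')\,d\varphi=1$, this gives the operator statements and the density bound.

A cut at a uniform point multiplies the expected length of the bracket by at most $3/4$. Until the procedure stops, the bracket has length at least $l$. So the probability of $j$ rejections is at most $(3/4)^j\,2\pi/l$. This proves termination and the last claim. $\square$

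The next lemma is the usual local form of Cheeger's inequality.

**Lemma A.2.** Let $F\ge0$ be a square integrable function of the direction. Suppose that $\mathcal E(\mathbb 1_B)\ge\Phi\,\nu(B)$ for all cones $B\subset\{F>0\}$. Then $\mathcal E(F)\ge\frac12\Phi^2\|F\|_2^2$.

*Proof.* By the layer cake formula and Cauchy–Schwarz,
$$\Phi\|F\|_2^2\le\int_0^\infty\mathcal E(\mathbb 1_{\{F^2>u\}})\,du=\tfrac12\,\mathbb E\,|F(Z)^2-F(Z')^2|\le\sqrt{2\mathcal E(F)}\;\|F\|_2 .\qquad\square$$

**Lemma A.3.** Let $H:S\to\mathbb R$ be measurable with oscillation at most $\eta\le1$. Then, in $L_2(S)$,
$$\|e^{-H}Q(e^Hg)\|^2\le(1+19\eta^2)\|g\|^2-\tfrac12\|g-\Pi g\|^2 .$$

*Proof.* Put $\delta(\varphi,\varphi'):=H(\varphi')-H(\varphi)$. Then $e^{-H}Qe^H=Q+Q_1+Q_2$, where $Q_1$ has kernel $q\sinh\delta$ and $Q_2$ has kernel $q(\cosh\delta-1)$. By Schur's test, $\|Q_1\|\le2\eta$ and $\|Q_2\|\le\eta^2$. The operator $Q_1$ is antisymmetric, so $\langle g,Q_1g\rangle=0$. Therefore
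$$\begin{aligned}\|e^{-H}Q(e^Hg)\|^2&\le\|Qg\|^2+2\langle Qg-g,Q_1g\rangle+11\eta^2\|g\|^2\\&\le\|Qg\|^2+\tfrac12\|g-Qg\|^2+19\eta^2\|g\|^2 .\end{aligned}$$
Since $0\le Q\le I$, we have $\|Qg\|^2+\|g-Qg\|^2\le\|g\|^2$. Finally $\|g-Qg\|\ge\|g-\Pi g\|$, because $Qg$ lies in the range of $\Pi$. $\square$
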